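# Learning Read-$k$ DNF with Maximum-Entropy Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and Schain (2001) showed that read-once DNF can be learned in polynomial time over a given bounded maximum-entropy distribution, and monotone read-$k$ DNF in time $(n/\epsilon)^{O(k)}$. We show that over the same distributions unate read-$k$ DNF, which includes both classes, can be learned in time $2^{O(\log^3k)}(n/\epsilon)^{O(1)}$. This is polynomial even when each variable appears $2^{O((\log n)^{1/3})}$ times. For read-$k$ DNF with arbitrary signs we obtain time $N^{O(\log k+\log\log N)}$, where $N=nk/\epsilon$. For $k$ between polylogarithmic and polynomial in $n$, and inverse polynomial $\epsilon$, this exponent is optimal for statistical queries. As far as we know, both bounds are new even for the uniform distribution.

**Keywords:** PAC-learning, maximum entropy, read-$k$ DNF, statistical queries

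## 1. Introduction

Learning DNF from random examples has been a central problem since the PAC model was introduced (Valiant, 1984). Even for the uniform distribution, the best general bound for $s$ terms is $n^{O(\log(s/\epsilon))}$ (Verbeurgt, 1990). Faster algorithms are known when each variable appears in few terms. Over product distributions one can learn read-once DNF in polynomial time (Kearns, Li, & Valiant, 1994), and monotone read-$k$ DNF in time $(n/\epsilon)^{O(k)}$ (Hancock & Mansour, 1991).

Mansour and Schain (2001) removed the independence assumption from both results. They considered $\alpha$-bounded maximum-entropy (MEM) distributions with pairwise constraints, which are now usually called Ising models of bounded width. Their main theorem learns read-once DNF in polynomial time, using statistical queries, for every constant $\alpha$. Their extension to monotone read-$k$ DNF enumerates sets of $k$ variables and measures probabilities as small as $(\epsilon/n)^{\Theta(k)}$. It is therefore polynomial only for constant $k$.

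Later work went in two directions. For product distributions and constant $\epsilon$, Servedio (2004) learned monotone DNF with $2^{O(\sqrt{\log n})}$ terms in polynomial time. Feldman (2012) obtained time $\tilde O(n)\cdot(s\log(s/\epsilon))^{O(\log(s/\epsilon))}$ for $s$ monotone terms over the uniform distribution. These bounds depend on the number of terms, which can be linear in $n$ already for a read-once formula. For dependent attributes, Chandrasekaran and Klivans (2025) learned logarithmic juntas over randomly perturbed Markov random fields. Chandrasekaran et al. (2026) and Feng et al. (2026) learned constant-depth circuits in quasi-polynomial time under high-temperature assumptions. We need neither a perturbation nor high temperature.

Our main result (Theorem 11) is that unate read-$k$ DNF can be learned with statistical queries, over any given $\alpha$-bounded MEM distribution, in time
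$$2^{O(\log^3k)}\,(n/\epsilon)^{O(1)}.$$
The constants depend only on $\alpha$. A read-once DNF is unate, so the case $k=1$ is the main theorem of Mansour and Schain. The range of polynomial time grows from constant $k$ to $k=2^{O((\log n)^{1/3})}$, with no separate limit on the number of terms. The result does not contain that of Servedio, whose formulas have few terms but may have a larger read.

We then allow each variable to appear with both signs, and obtain time $N^{O(\log k+\log\log N)}$ with $N=nk/\epsilon$ (Theorem 14). For inverse polynomial $\epsilon$, this is $n^{O(\log\log n)}$ for polylogarithmic $k$. It improves on Verbeurgt's $n^{O(\log n)}$ for every $k=n^{o(1)}$. Both algorithms output a DNF, and both also work for constraints of higher order.

Known lower bounds limit further improvement with statistical queries. Parities show that $n^{\Omega(\log k)}$ is necessary when the signs are arbitrary (Blum et al., 1994). Thus unateness cannot be dropped from the first result, and the second exponent is optimal apart from the additive $\log\log N$, which we do not know how to remove. Foroughmand-Araabi and Goliaei (2026) proved a superpolynomial lower bound for monotone DNF, so the dependence on $k$ in the first result cannot be made polynomial.

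Both algorithms add one term at a time to the hypothesis. We show that either a missing term can be reached from part of a term already found, or a noticeable set of uncovered positive points lies close to the negative points. In the second case, about $\log k+\log\log N$ literals of a suitable term, a *seed*, are enough to make progress. For arbitrary signs we guess the seed. For unate formulas an isoperimetric argument confines it to a short list of variables, and this removes $k$ from the exponent of $n$.

Several tools come from earlier work. Lemma 1 is the decorrelating transformation of Mansour and Schain, applied to several variables. Lemma 3 is a form of Chang's inequality (see Impagliazzo, Moore, & Russell, 2014), and Lemma 4 uses Razborov's proof of the switching lemma. The conditioning in Theorem 6 is the spreadness argument used by Alweiss et al. (2021). Listing candidates for a term that carries a large share of a measure appears in De, Diakonikolas, and Servedio (2012). Lemma 13 was suggested by the entropy argument of Moser (2009).

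Section 2 fixes the notation, and Section 3 derives the properties of the distributions that we need. Section 4 treats unate formulas, and Section 5 treats arbitrary signs.

## 2. Model and notation

### 2.1. Learning using statistical queries

Let $D$ be a distribution over $\{0,1\}^n$ and let $f$ be the target. A statistical query consists of a function $\phi(x,b)\in[-1,1]$ and a tolerance. The answer is $E_D[\phi(x,f(x))]$, up to that tolerance. Given $k$ and $\epsilon$, the learner must output $h$ with $Pr_D(h\ne f)<\epsilon$.

Our time bounds also bound the inverse tolerance and the time needed to evaluate a query. They therefore imply PAC learning, also with random classification noise (Kearns, 1993).

### 2.2. Restrictions

We view a conjunction $Q$ as a set of literals. For a set $A$ of points, $A\wedge Q$ is the set of points of $A$ that satisfy $Q$, and $D(A)$ is the probability of $A$.

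The point $x^Q$ is obtained from $x$ by making all the literals of $Q$ true. In particular, for a variable $u$, the points $x^u$ and $x^{\bar u}$ are obtained by *raising* and *lowering* $u$. Two conjunctions, or sets of variables, *meet* if they have a variable in common.

A *block* of a Boolean function $g$ at $x$ is an inclusion-minimal set of variables whose flipping changes $g(x)$. A variable is *sensitive* if it forms a block by itself.

### 2.3. Read-$k$ DNF

A DNF is *read-$k$* if each variable appears in at most $k$ terms. It then has at most $nk$ nonempty terms. It is *unate* if no variable appears with both signs; the signs are not known to the learner. Its *width* is the size of its largest term.

## 3. Maximum-entropy distributions

### 3.1. Bounded MEM distributions

An MEM distribution has the form $D(x)\propto\exp(-x^t\mathbf Mx-\mathbf w^tx)$, with $\mathbf M$ symmetric. It is $\alpha$-bounded if $|\mathbf M_ix|\le\alpha$ and $|\mathbf w_i|\le\alpha$ for all $i$ and $x$. We use only two of its properties.

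Call $D$ *$\lambda$-smooth* if $D(x)\le\lambda D(y)$ whenever $x$ and $y$ differ in one variable (cf. Awasthi, Feldman, & Kanade, 2013). Say that $D$ is *given* if the ratios $D(x)/D(y)$ can be computed in polynomial time. An $\alpha$-bounded MEM distribution with known parameters is given and $e^{3\alpha}$-smooth (Mansour & Schain, 2001, Claim 3 and Lemma 10).

From now on $D$ is any given $\lambda$-smooth distribution, and all implicit constants depend only on $\lambda$. Put
$$\delta=\frac1{1+\lambda},\qquad\theta=1-\delta.$$
Conditioned on any event determined by the other variables, a literal is true with probability between $\delta$ and $\theta$. Hence $D(Q)\le\theta^{|Q|}$, and for every set $V$ of variables,
$$D\{x: x\text{ agrees outside }V\text{ with some point of }A\}\le\delta^{-|V|}D(A).\tag{1}$$

### 3.2. Properties of smooth distributions

We can measure the target at points where a few variables have been reset.

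**Lemma 1.** *Let $R$ be a conjunction and let $|\phi(x)|\le1$ for all $x$. Then $E_D[\phi(x)f(x^R)]=E_D[\psi(x)f(x)]$, where*
$$\psi(x)=\sum_{z:\,z^R=x}\phi(z)\frac{D(z)}{D(x)},\qquad|\psi(x)|\le\delta^{-|R|}.$$

**Proof:** Group the points $z$ by $z^R$. The bound is (1) for $A=\{x\}$. □

A set that is nearly closed under lowering variables rarely has all of them equal to 1.

**Lemma 2.** *Let $G$ be a set of points and $Z$ a monotone conjunction. Suppose that $D\{x\in G:x^{\bar u}\notin G\}\le\varphi$ for every $u\in Z$. Then $D(G\wedge Z)\le\theta^{|Z|}D(G)+\varphi$.*

**Proof:** Let $S\subset Z$, $u\in Z\setminus S$ and $a=D(G\wedge S\wedge u)$. Lowering $u$ shows that $D(G\wedge S\wedge\bar u)\ge(a-\varphi)/\lambda$. Hence $a\le\theta D(G\wedge S)+\delta\varphi$. Iterate, and use $\delta\sum_i\theta^i=1$. □

A set of noticeable probability has few nearly constant variables.

**Lemma 3.** *At most $2\delta^{-2}\ln(1/D(A))$ literals $\ell$ satisfy $D(A\wedge\ell)\ge(1-\delta/2)D(A)$.*

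**Proof:** Suppose there are $r$ such literals. Their variables are distinct. Let $S$ count the true ones. Revealing them in order, Hoeffding's lemma gives $E_D[e^{t(S-\theta r)}]\le e^{rt^2/8}$ for $t>0$. Conditioning on $A$ and applying Jensen's inequality,
$$tr\delta/2\le rt^2/8+\ln(1/D(A)).$$
Take $t=2\delta$. □

On such a set a DNF also has few small blocks.

**Lemma 4.** *Let $g$ be a DNF of width at most $w$, and let $x$ be drawn from $D$ conditioned on $A$. The expected number of blocks of $g$ at $x$ of size $j$ is at most*
$$\Big(\frac{16w}{\delta}\Big(\log_2\frac1{D(A)}+2j\Big)\Big)^j.$$

**Proof:** We use Razborov's encoding (see Thapen, 2022, proof of Lemma 1). It injects the restrictions $\rho$ under which $g$ has decision tree depth at least $s$ into pairs $(\rho',a)$. Here $\rho'$ extends $\rho$ by fixing exactly $s$ more variables, and $a$ ranges over a set of size $(4w)^s$.

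Draw $x$ from $D$. Independently leave each variable free with probability $p=\delta/(16w)$, and fix the others as in $x$. Let $t$ be the decision tree depth of the restricted function. Since $Pr(\rho')\ge((1-p)\delta/p)^sPr(\rho)$, the encoding gives $Pr(t\ge s)\le2^{-s}$. Conditioned on $x\in A$, the depth is therefore stochastically dominated by $\log_2(1/D(A))+Y$, where $Pr(Y\ge s)=2^{-s}$ for all real $s\ge0$. By Minkowski's inequality,
$$E[t^j\mid A]\le(\log_2(1/D(A))+2j)^j.$$

A tree of depth $t$ has at most $t^j$ blocks of size $j$ at any point. Indeed, after a proper subset of a block has been flipped, the current path must query one of its remaining variables. Each block of $g$ of size $j$ is left free with probability $p^j$, and the lemma follows. □

## 4. Learning unate read-$k$ DNF

Sections 4.1 and 4.2 apply to every read-$k$ DNF and are used again in Section 5.

### 4.1. Parameters and the main loop

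Let $N=nk/\epsilon$, $K=k\ln N$ and $\beta=(1+1/(2\lambda))^{1/2}$. Define
$$L=\lceil20\delta^{-1}\ln K\rceil,\quad L_*=c_1L^2,\quad\eta=K^{-7}\delta^{2L},\quad d=c_2L,\quad M=2^{c_3L^2},$$
$$w_0=\lceil\delta^{-1}\ln4N\rceil,\quad\tau_0=\epsilon^2\delta^{w_0}/16,\quad\tau_1=\tau_0\delta^{w_0}/w_0,\quad\tau=\tau_1\delta^d/3,$$
$$\zeta=N^{-c_4},\qquad w=\lceil c_5\ln N\rceil.$$
The integers $c_1,\dots,c_5$ are chosen in this order, each large enough in terms of $\lambda$ and the earlier ones. By decreasing $\epsilon$, we then assume that $N$ exceeds a sufficiently large constant. Thus $\tau=N^{-O(1)}$, $\zeta$ is much smaller than $\tau^2$, and
$$2^{-L}\le\theta^L\le K^{-20},\quad(1-\delta/4)^d<\eta/2,\quad\beta^d\ge2K^4,\quad L\le d\le L_*,\quad kw,\,kd\le K^2.$$

Each quantity that we estimate is a sum of at most four expectations, each either free of $f$ or as in Lemma 1 with $|R|\le d$. We use tolerance $\zeta\delta^d/10$. The estimates then have error at most $\zeta$, even with respect to a function that differs from the target with probability $\zeta\delta^d/10$.

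Deleting the terms of size more than $w$ changes the target with probability at most $nk\theta^w\le\zeta\delta^d/20$. We may therefore assume that **$f$ has width at most $w$**. Each term then meets at most $K^2$ terms.

The *top $m$* variables, or literals, for a score are the $m$ with the largest estimated scores.

**Claim 5.**

1. *If $u$ has score at least $a>4\zeta$, and at most $M$ variables have score at least $a/2$, then $u$ is in the top $M$.*
2. *Let $D(A)\ge\tau$, and let the scores $D(A\wedge\ell)$ be estimated with error less than $\delta D(A)/8$. Then every literal of score at least $(1-\delta/4)D(A)$ is in the top $w$.*
3. *If $D(A)\ge\tau^22^{-w}$ and $j\le L$, the bound in Lemma 4 is at most $K^{3j}$.*

**Proof:** In part 1, any variable ranked above $u$ has score at least $a/2$. Part 2 follows in the same way from Lemma 3, since $w\ge2\delta^{-2}\ln(1/\tau)$. In part 3 the base of the power is $O(\log^2N)$. □

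The hypothesis $h$ is a DNF of width at most $w$. Write
$$F=\{x:f(x)=0\},\qquad P=\{x:f(x)=1,\ h(x)=0\}.$$
A conjunction $C$ is *useful* if $|C|\le w$, $D(P\wedge C)\ge3\tau$ and $D(F\wedge C)\le\tau^2$.

```
Cover
  IF the estimate of D(F) is below 3ε/4 THEN RETURN 1.
  Let h = 0.
  WHILE the estimate of D(P) exceeds 3ε/4
      Compute a list of conjunctions.
      Find C in the list with |C| ≤ w, estimated D(P ∧ C) ≥ 2τ
          and estimated D(F ∧ C) ≤ 2τ².
      Let h = h ∨ C.
  RETURN h.
```
*Figure 1.* The main loop.

Every useful conjunction passes the test in figure 1. Every conjunction that passes reduces $D(P)$ by at least $\tau$, and covers at most $3\tau^2$ of $F$. Hence there are at most $1/\tau$ rounds, and in every round
$$D(F)\ge\epsilon/2,\qquad D(P)\ge\epsilon/2,\qquad D(F\wedge h)\le3\tau.\tag{2}$$
The returned hypothesis has error less than $\epsilon$. It remains to compute, assuming (2), a list that contains a useful conjunction.

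### 4.2. Locating a missing term

A *fragment* is the empty conjunction or a subset of a term of $h$. There are $N^{O(1)}$ fragments. For a set $\Delta$ of variables, let
$$P_\Delta=\{x\in P:\text{every term of }f\text{ satisfied by }x\text{ meets }\Delta\}.$$

**Theorem 6.** *At least one of the following holds.*

(A) *There are a term $T$ of $f$ and a fragment $X\subseteq T$ with $D(P\wedge T)\ge\max\{3\tau,\ \eta D(P\wedge X)\}$.*

(B) *There is a set $\Delta$ of at most $w_0$ variables with $D(P_\Delta)\ge\tau_0$.*

**Proof:** Assume that (B) fails. We assign a fragment $X_T\subseteq T$ to each term of size at most $w_0$, and then average.

*Step 1: a well spread set of negative points.* Let $\kappa=\sqrt\theta$. Choose a conjunction $Q$ that maximizes $D(F\wedge Q)\kappa^{-|Q|}$, and put $F^*=F\wedge Q$. Comparing with the empty conjunction,
$$\epsilon/2\le D(F^*)\kappa^{-|Q|}\le\kappa^{|Q|}.$$
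So $|Q|=O(\log N)$ and $D(F^*)\ge\epsilon^2/4$. By maximality, $D(F^*\wedge Y)\le\kappa^{|Y|}D(F^*)$ for every conjunction $Y$ that does not meet $Q$.

Call $T$ *exceptional* if it meets a term that meets $Q$. There are at most $K^4$ such terms, and for them we take $X_T$ empty.

*Step 2: the other terms.* Let $T$ be non-exceptional with $|T|\le w_0$, and let $V$ be its set of variables. We claim that some $y\in F^*$ has the following properties.

(i) If a term meets $V$ and has more than $L$ literals outside $V$, then $y$ falsifies one of these literals.

(ii) $h(y^T)=1$.

(iii) No point of $F\wedge h$ agrees with $y$ outside $V$.

Property (i) fails on at most a $K^2\kappa^L\le K^{-8}$ fraction of $F^*$. If (ii) fails, then $y^T\in P_V$. By (1) and (2), each of (ii) and (iii) thus fails on a set of probability at most $\delta^{-w_0}\tau_0\le D(F^*)/4$. This proves the claim.

Let $C$ be a term of $h$ satisfied by $y^T$, and let $V'$ consist of the variables of $V$ that are not in $C$. Since $K^22^{-L}<1$, we can reassign $V'$ in $y^T$ so that no term of $f$ with more than $L$ variables in $V'$ is satisfied.

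The new point satisfies $C$, so by (iii) it satisfies a term $H_T$ of $f$. This term meets $V$, because $f(y)=0$. It has at most $L$ literals outside $V$ and at most $L$ literals on $V'$. Its other literals belong to both $T$ and $C$, and we let $X_T$ be their conjunction. Thus
$$H_T\text{ meets }T,\qquad X_T\subseteq H_T,\qquad|H_T\setminus X_T|\le2L.$$

*Step 3: averaging.* Each $H_T$ meets $H_{T'}$ for at most $K^4$ terms $T'$, including $T$ itself. So the terms of Step 2 split into $K^4$ classes, in each of which the terms $H_T$ have disjoint variables.

Fix a class. Let $a(x)$ count its terms with $X_T$ true, and let $b(x)$ count those with $H_T$ true. Reveal first all variables outside the sets $H_T\setminus X_T$, and then these sets one at a time. Each true $X_T$ is completed to $H_T$ with conditional probability at least $q=\delta^{2L}$. Hence $E_D[e^{qa/2-b}]\le1$.

Let $\mu$ be $D$ conditioned on $P$, and let $m=\sum_H\mu(H)\ge1$, where the sum is over all terms of $f$. Jensen's inequality gives $E_\mu[a]\le(2/q)(m+\ln(2/\epsilon))$. Adding the classes and the exceptional terms,
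$$\sum_{|T|\le w_0}\mu(X_T)\le K^6\delta^{-2L}m.$$

The terms with $D(P\wedge T)<1/(4N)$ contribute at most $(\epsilon/4)/D(P)\le m/2$ to $m$. All other terms have size at most $w_0$. One of them therefore satisfies $\mu(T)\ge\eta\mu(X_T)$. Since $1/(4N)\ge3\tau$, (A) holds. □

### 4.3. Completing a term

For the rest of Section 4 the target is unate. We make two further reductions.

First, before fixing the parameters we replace $\epsilon$ by $\epsilon e^{-4\ln^2k}$. This ensures that $L^2=O(\log N)$.

Second, we make $f$ monotone. For each variable $u$, estimate $E_D[f(x^u)-f(x^{\bar u})]$ for the original target with error $\xi$, and complement $u$ if the estimate is negative. This preserves smoothness. A variable that still appears negated is sensitive with probability at most $\xi$.

After deleting the long terms, delete all negated literals from the others. Suppose that a negative point of the original target satisfies a shortened term. Making the deleted literals true one at a time leads to a point where one of their variables is sensitive. By (1), such negative points have total probability at most $nkw\delta^{-w}\xi$. This is at most $\zeta\delta^d/20$ for a suitable $\xi=N^{-O(1)}$.

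We may thus assume that **$f$ is monotone**. We will list only monotone conjunctions, so $h$ is monotone too. Define
$$B_u=\{x\in P:f(x^{\bar u})=0\},\qquad W=\max_uD(B_u).$$
Lowering the variables of $\Delta$ one at a time takes a point of $P_\Delta$ to $F$, passing through some $B_u$ with $u\in\Delta$. By (1),
$$D(P_\Delta)\le|\Delta|\,\delta^{-|\Delta|}\,W.\tag{3}$$
In particular, (B) implies $W\ge\tau_1$.

The indicator of $B_u$ is $(1-h(x))(f(x)-f(x^{\bar u}))$. So we can estimate the two scores
$$I(u,Q)=D(B_u\wedge Q),\qquad J(u,Q)=E_D\big[Q(x)\,(f(x^u)-f(x))\big].$$
Let $\mathrm{Grow}_I(Q)$ be the set of conjunctions obtainable from $Q$ in at most $d$ steps, where a step adds to the current conjunction $Q'$ one of the top $M$ variables for $I(\cdot,Q')$. Define $\mathrm{Grow}_J(Q)$ in the same way. Each set has at most $(M+1)^d$ members.

The score $J$ handles a term from which few variables are missing.

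**Lemma 7.** *Let $T$ be a term, $Q\subseteq T$ and $|T\setminus Q|\le L_*$. Then $\mathrm{Grow}_J(Q)$ contains some $Q'\subseteq T$ such that $D(F\wedge Q')\le\tau^2$ or $|Q'\setminus Q|=d$.*

**Proof:** Suppose that $Q\subseteq Q'\subseteq T$ and $D(F\wedge Q')>\tau^2$. Raising the variables of $T\setminus Q'$ one at a time makes every point of $F\wedge Q'$ positive. By (1), some $u\in T\setminus Q'$ has
$$J(u,Q')\ge\delta^{L_*}D(F\wedge Q')/L_*.$$
This exceeds $4\zeta$, as $L_*=O(\log N)$. Claim 5(3), applied to $f$, gives $\sum_uJ(u,Q')\le K^3D(F\wedge Q')$. Since $M\ge2L_*K^3\delta^{-L_*}$, the variable $u$ is in the top $M$, and we can add it. □

For $A=P$ or $A=B_v$, figure 2 defines a list $\mathrm{Complete}(A,Q)$.

```
Complete(A, Q)
  FOR each Q' in Grow_I(Q)
      Let S be the top w variables u for the score D(A ∧ Q' ∧ u).
      FOR each subset Y of S, list all members of Grow_J(Y).
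```
*Figure 2.* Completing a part of a term.

**Lemma 8.** *Let $T$ be a term and $Q\subseteq T$. Let $A=P$, or $A=B_v$ with $v\in Q$. Put $a=D(A\wedge T)$. Suppose that $a\ge\max\{3\tau,\eta D(A\wedge Q)\}$, and that at most $M$ variables satisfy $I(u,Q)\ge a/4$. Then $\mathrm{Complete}(A,Q)$ contains a useful conjunction.*

**Proof:** Start with $Q'=Q$. Call $u\in T\setminus Q'$ *strong* if $I(u,Q')\ge a/2$. Since $I(\cdot,Q')\le I(\cdot,Q)$, every strong variable is in the top $M$.

As long as some strong $u$ satisfies $D(A\wedge Q'\wedge u)<(1-\delta/4)D(A\wedge Q')$, add it to $Q'$. The quantity $D(A\wedge Q')$ starts at no more than $a/\eta$ and never falls below $a$. So we stop within $d$ steps, and $Q'\in\mathrm{Grow}_I(Q)$.

Let $Z$ consist of the variables of $T\setminus Q'$ that are not strong at the end. By Claim 5(2), $T\setminus Z\subseteq S$.

If lowering $u\in Z$ takes a point out of $A\wedge Q'$, then by monotonicity it makes $f$ zero. The point therefore lies in $B_u\wedge Q'$. Lemma 2 gives
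$$a\le\theta^{|Z|}a/\eta+a/2,$$
and hence $|Z|<d$. By Lemma 7, $\mathrm{Grow}_J(T\setminus Z)$ contains some $C\subseteq T$ with $D(F\wedge C)\le\tau^2$. Also $D(P\wedge C)\ge a\ge3\tau$. □

### 4.4. Finding a seed

In case (B) we need about $L$ variables of one term before Lemma 8 applies. We find them with two more scores. For $u\ne v$, let
$$b(u,v)=E_D\big[\mathbf 1_{B_v}(x)-\mathbf 1_{B_v}(x^{\bar u})\big],$$
$$c(u,v)=D\{x\in B_v:u\text{ lies in a block of }h\text{ at }x\text{ of size at most }L\}.$$
When $h(x)=0$, the blocks of $h$ are the minimal sets among $\{u\in C:x_u=0\}$, where $C$ ranges over the terms of $h$. So both scores can be estimated. Let $\mathrm{Pool}(v)$ be the union of the top $M$ variables for $b(\cdot,v)$ and the top $M$ for $c(\cdot,v)$.

**Lemma 9.** *Suppose that $D(B_v)=W\ge\tau_1$. Call a term $T$ heavy if $v\in T$ and $D(B_v\wedge T)\ge W/K^4$. Then some heavy term has size at most $L_*$, or has at least $L$ variables in $\mathrm{Pool}(v)$.*

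**Proof:** Write $A=B_v$. For $u\ne v$ define
$$p(u)=D\{x\in A:x^{\bar u}\notin A\},\qquad q(u)=D\{x\in A:x^u\notin A\}.$$
By smoothness,
$$p(u)-\lambda q(u)\le b(u,v)\le p(u).\tag{4}$$

Call $u$ *visible* if $b(u,v)\ge W/K^5$ or $c(u,v)\ge W/K^5$. If $x$ is counted in $p(u)$, then $u$ belongs to every term that $x$ satisfies. Hence $\sum_up(u)\le wW$. Claim 5(3) gives $\sum_uc(u,v)\le K^{4L}W$. By Claim 5(1), every visible variable is in $\mathrm{Pool}(v)$.

Assume that the lemma is false. Let $U$ be the set of invisible variables, other than $v$, in heavy terms. Then $|U|\le K^2$. Every heavy term has size more than $L_*$ and has at least $L_*/2$ variables in $U$. Let $A'$ consist of the points of $A$ that satisfy a heavy term. Every point of $A$ satisfies a term containing $v$, so $D(A\setminus A')\le W/K^3$. We bound the boundary of $A$ in the directions $U$ from above and from below.

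*The upper bound.* Call $x\in A$ *clean* if no variable of $U$ lies in a block of $h$ at $x$ of size at most $L$. The points of $A$ that are not clean have probability at most $W/K^3$.

For a heavy term $T$, let
$$\mathcal H_T=\{H\setminus T:H\text{ is a term of }f,\ v\notin H,\ |H\setminus T|\le L\},$$
in some fixed order. No $x\in A\wedge T$ satisfies a member of $\mathcal H_T$, since $f(x^{\bar v})=0$. Let $S_T(x)$ be the set of $u\in U$ for which $x^u$ satisfies a member. Put $s=\lceil2\lambda L^2\rceil$, and let $E_T$ be the set of clean $x\in A\wedge T$ with $|S_T(x)|\ge s$. We claim that
$$D(E_T)\le2^{1-L}W.\tag{5}$$

Consider the pairs $(x,Y)$ with $x\in E_T$, $Y\subseteq S_T(x)$ and $|Y|=L$. Let $G_0$ be the set of the resulting points $x^Y$. For every nonempty $Y'\subseteq Y$, the point $x^{Y'}$ satisfies a member of $\mathcal H_T$, and the first such member contains a variable of $Y'$. We can thus recover $(x,Y)$ from $x^Y$ by lowering one variable at a time, with at most $L$ choices at each step. It follows that
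$$D(G_0)\ge\binom sL(\lambda L)^{-L}D(E_T)\ge2^LD(E_T).$$

Let $G$ be the union of the sets $P_\Delta$ over all $\Delta\subseteq U\cup\{v\}$ of size $L+1$. Since $x$ is clean, $h(x^Y)=0$. Lowering $Y\cup\{v\}$ in $x^Y$ gives $x^{\bar v}\in F$. Hence $G_0\subseteq G\wedge T$.

By (3), $D(G)\le2^{O(L^2)}W$, with a constant independent of $c_1$. If lowering $u$ takes a point out of $G$, then that point lies in $B_u$. For large $c_1$, Lemma 2 therefore gives
$$D(G\wedge T)\le\theta^{L_*}D(G)+W\le2W.$$
This proves (5).

Next, call $x\in A\wedge T$ *unlucky* if it satisfies $H\setminus(T\cup\{u\})$ for some $u\in U$ and some term $H\ni u$ with $|H\setminus T|>L$. The set $A\wedge T$ is closed under lowering variables outside $T$. By Lemma 2, the unlucky points of all heavy terms have probability at most $k^2K^2\theta^LW\le W/K^3$.

Discard from $A$ the points that are outside $A'$, not clean, unlucky, or in some $E_T$. Their probability is at most $4W/K^3$. Let $x$ be a remaining point, satisfying the heavy term $T$, and suppose that $u\in U$ and $x^u\notin A$. As $x$ is clean, $x^u\in P$. So $x^u$ satisfies a term $H$ with $v\notin H$, and necessarily $u\in H$. As $x$ is not unlucky, $|H\setminus T|\le L$, and so $u\in S_T(x)$. There are fewer than $s$ such variables.

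We conclude that $\sum_{u\in U}q(u)\le sW+4W/K$. The variables of $U$ are invisible, so (4) yields
$$\sum_{u\in U}\big(p(u)+q(u)\big)=O(L^2)\,W,\tag{6}$$
again with a constant independent of $c_1$.

*The lower bound.* Let $\Pi_u$ be conditional expectation given all variables except $u$, and put $\mathcal L=\sum_{u\in U}(\mathrm{Id}-\Pi_u)$. This operator is self-adjoint on $L^2(D)$. The operator $e^{-\mathcal L}$ describes the following process, run for one unit of time: each variable of $U$ is resampled from its conditional distribution according to an independent Poisson clock of rate 1.

The last resampling of a variable gives it the value 1 with conditional probability at most $\theta$. From any starting point, a given heavy term is therefore true at the end with probability at most
$$\big(e^{-1}+(1-e^{-1})\theta\big)^{L_*/2}\le e^{-\delta L_*/4}.$$
Let $\chi$ be the indicator of $A'$. Jensen's inequality in an eigenbasis of $\mathcal L$ gives
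$$\exp\Big(-\frac{\langle\chi,\mathcal L\chi\rangle}{D(A')}\Big)\le\frac{\langle\chi,e^{-\mathcal L}\chi\rangle}{D(A')}\le k\,e^{-\delta L_*/4}.$$
Thus $\langle\chi,\mathcal L\chi\rangle\ge\delta L_*W/10$.

On the other hand, $\langle\chi,(\mathrm{Id}-\Pi_u)\chi\rangle$ is the probability that a point lies in $A'$ and leaves it when $u$ is resampled. This is at most $p(u)+q(u)+\lambda D(A\setminus A')$. Summing over $U$ and using (6), we get $\delta c_1L^2/10\le O(L^2)$. This is false for large $c_1$. □

A seed gives the last hypothesis of Lemma 8.

**Claim 10.** *Let $R$ be a subset of a term, with $L\le|R|\le d$, and let $Q\supseteq R$. Then all but at most $K^3$ variables satisfy $I(u,Q)\le W/K^{20}$.*

**Proof:** At most $|R|kw\le K^3$ variables lie in terms that meet $R$. For any other variable $u$, each point of $B_u$ satisfies a term that contains $u$ and so avoids $R$. Hence $B_u$ is closed under lowering variables of $R$, and Lemma 2 gives $D(B_u\wedge R)\le\theta^LW$. □

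### 4.5. The algorithm

**Theorem 11.** *Unate read-$k$ DNF can be learned with statistical queries over any given $\lambda$-smooth distribution, and in particular over any given $\alpha$-bounded MEM distribution, in time*
$$2^{O(\log^3k)}(n/\epsilon)^{O(1)}.$$
*The hypothesis is a unate DNF. Its size and the inverse tolerance are at most $2^{O(\log^2k)}(n/\epsilon)^{O(1)}$. The constants depend only on $\lambda$.*

The algorithm makes the reductions of Section 4.3, and runs **Cover** with the list of figure 3.

```
UnateList
  FOR each fragment X, list Complete(P, X).
  List Grow_J(∅).
  FOR each variable v
      FOR each R that is in Grow_J(∅) or is an L-subset of Pool(v)
          List Complete(B_v, R ∪ {v}).
```
*Figure 3.* The candidates for a unate target.

**Proof of Theorem 11:** We show that the list contains a useful conjunction in both cases of Theorem 6.

In case (A), put $a=D(P\wedge T)$. A point lies in at most $w$ of the sets $B_u$, so
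$$\sum_uI(u,X)\le wD(P\wedge X)\le wa/\eta.$$
At most $4w/\eta\le M$ variables have $I(u,X)\ge a/4$, and Lemma 8 applies to $(P,X)$.

In case (B) we have $W\ge\tau_1$. Take $v$ with $D(B_v)=W$, and the heavy term $T$ of Lemma 9. Then
$$a=D(B_v\wedge T)\ge W/K^4\ge\max\{3\tau,\eta W\}.$$
If $|T|\le L_*$, then by Lemma 7 $\mathrm{Grow}_J(\emptyset)$ contains a subset of $T$ that is useful or has size $d$. Otherwise $\mathrm{Pool}(v)$ contains $L$ variables of $T$. So either we are done, or the algorithm tries some $R\subseteq T$ with $L\le|R|\le d$. By Claim 10, Lemma 8 then applies to $(B_v,R\cup\{v\})$.

There are $N^{O(1)}$ rounds, each taking time $N^{O(1)}M^{O(d)}=N^{O(1)}2^{O(\log^3K)}$. All tolerances are $N^{-O(1)}$. Finally, $\log^3K=O(\log^3k+\log N)$, and in terms of the original accuracy $N=2^{O(\log^2k)}\cdot O(n/\epsilon)$. □

## 5. Learning general read-$k$ DNF

We now allow arbitrary signs, and keep the setting of Sections 4.1 and 4.2. Two difficulties appear. Opposite occurrences of a variable can cancel in our scores. Also, falsifying a literal of a missing term can satisfy a term of $h$. We start with the second difficulty.

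### 5.1. Terms whose variables are sensitive

**Lemma 12.** *In time $N^{O(\log K)}$, with tolerance $N^{-O(1)}$, we can compute a list that contains every conjunction $T$ of size at most $w$ with the following property: for some set $A$ with $D(A)\ge3\tau$, each variable of $T$, with at most $d$ exceptions, is sensitive for $h$ on at least half the probability of $A$.*

**Proof:** For a set $Z$ of variables, let $\pi(Z)$ be the probability that all of them are sensitive for $h$. Put $\sigma=\tau2^{-w}$. As $\pi$ does not involve $f$, we can estimate it with error $\sigma/4$.

We search level by level, as in Agrawal and Srikant (1994). Start from the empty set, extend each kept set by one variable, and keep the extensions whose estimate is at least $3\sigma/4$. Stop at size $w$. Every set of size at most $w$ with $\pi(Z)\ge\sigma$ is kept, and every kept set has $\pi(Z)\ge\sigma/2$.

For a kept set, Claim 5(3) gives $\sum_{u\notin Z}\pi(Z\cup\{u\})\le K^3\pi(Z)$. By induction, at most $2K^{3s}/\sigma$ sets of size $s$ are kept.

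Let $r=1+\lceil\log_{4/3}w\rceil$. Form all unions of $r$ kept sets whose sizes sum to at most $w$. Add at most $d$ arbitrary variables, and choose signs in all possible ways. The number of resulting conjunctions is at most
$$(w+1)^r(2/\sigma)^rK^{3w}2^w(2n+1)^d=N^{O(\log K)}.$$

Now let $T$ and $A$ be as stated, and let $V$ be any nonempty set of variables of $T$ that excludes the exceptions. On average over $A$, at least half of $V$ is sensitive. So at least a quarter of $V$ is sensitive on at least a third of the probability of $A$. Some $Z\subseteq V$ with $|Z|\ge|V|/4$ therefore has $\pi(Z)\ge\sigma$. Removing $Z$ and repeating exhausts $V$ within $r$ steps, so $T$ is listed. □

### 5.2. Overcoming cancellation

For a conjunction $R$ define
$$g_R(x)=(1-h(x))\,(1-h(x^R))\,(f(x^R)-f(x)).$$
Let $A_R^+$ and $A_R^-$ be the sets where $g_R$ equals $1$ and $-1$, respectively.

**Lemma 13.** *In case (B) of Theorem 6, either the list of Lemma 12 contains a useful conjunction, or some conjunction $R$ of size $d$ satisfies*
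$$D(A_R^+)\ge K^3\max\{\tau_1,\ D(A_R^-)\}.$$

**Proof:** Among all sets of variables, choose $\Delta$ to maximize $D(P_\Delta)\beta^{-|\Delta|}$. Put $\omega=D(P_\Delta)$. By (B), $\omega\ge\tau_0\beta^{-w_0}\ge\tau_1$. In particular $\Delta$ is nonempty.

Take $v\in\Delta$. By maximality, $D(P_{\Delta\setminus\{v\}})\le\omega/\beta$. Every other point of $P_\Delta$ satisfies a term in which $v$ appears. So for some term $T$, the set $A_0=P_\Delta\wedge T$ has
$$D(A_0)\ge(1-1/\beta)\omega/k\ge\omega/K\ge3\tau.$$
This term is useful.

Starting from $A_0$ and $R_0=\emptyset$, we construct sets $A_i$ and conjunctions $R_i\subseteq T$ of size $i$. Every $x\in A_i$ will satisfy $T\setminus R_i$, $h(x)=0$ and $x^{R_i}\in A_0$.

Suppose that the variable of some literal $\ell\in T\setminus R_i$ is sensitive for $h$ on less than half the probability of $A_i$. Put
$$R_{i+1}=R_i\cup\{\ell\},\qquad A_{i+1}=A_i\cup\{x^{\bar\ell}:x\in A_i,\ h(x^{\bar\ell})=0\}.$$
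The added points falsify $\ell$, so they are new. Hence
$$D(A_{i+1})\ge(1+1/(2\lambda))D(A_i)=\beta^2D(A_i).$$
If no such literal exists for some $i<d$, then Lemma 12 lists $T$.

Otherwise let $R=R_d$, so that $D(A_d)\ge\beta^{2d}\omega/K$. Let $\Delta'$ be $\Delta$ together with the variables of $R$. By maximality, $D(P_{\Delta'})\le\beta^d\omega$.

A positive point $x\in A_d$ lies in $P_{\Delta'}$. Indeed, a term that is true at $x$ and does not meet $R$ is also true at $x^R\in P_\Delta$. A negative point of $A_d$ lies in $A_R^+$. Therefore
$$D(A_R^+)\ge(\beta^d/K-1)\beta^d\omega\ge K^3\beta^d\omega.$$
Finally, every term satisfied by a point of $A_R^-$ meets $R$. So $A_R^-\subseteq P_{\Delta'}$, and $D(A_R^-)\le\beta^d\omega$. □

### 5.3. The algorithm

**Theorem 14.** *Let $N=nk/\epsilon$. Read-$k$ DNF can be learned with statistical queries over any given $\lambda$-smooth distribution in time $N^{O(\log k+\log\log N)}$. The tolerance is $N^{-O(1)}$, and the hypothesis is a DNF of size $N^{O(1)}$.*

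```
GeneralList
  Start with the list of Lemma 12.
  FOR each g that is g_R with |R| = d,
          or the indicator of P ∧ X for a fragment X
      FOR each conjunction U of size at most d
          Let S be the top w literals ℓ for the score E_D[g · U · ℓ].
          List every conjunction that consists of a subset of S
              and at most d other literals.
```
*Figure 4.* The candidates for a target with arbitrary signs.

**Proof:** Run **Cover** with the list of figure 4. Each round takes time $N^{O(\log K)}$, so it suffices to show that the list contains a useful conjunction.

We first make an observation. If $D(A\wedge Y)\ge\eta D(A)>0$ for a conjunction $Y$, then some $U\subseteq Y$ of size at most $d$ satisfies
$$D(A\wedge U\wedge\ell)\ge(1-\delta/4)D(A\wedge U)\quad\text{for all }\ell\in Y.\tag{7}$$
To find it, start from the empty conjunction and add literals that violate (7). This stops within $d$ steps, since $(1-\delta/4)^d<\eta$.

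In case (A), apply the observation to $A=P\wedge X$ and $Y=T$. Claim 5(2) gives $T\subseteq S$, so the useful term $T$ is listed.

In case (B), we may assume that Lemma 13 provides $R$. Put $A=A_R^+$. For every $x\in A$, the point $x^R$ satisfies one of the at most $kd\le K^2$ terms that meet $R$. So for one such term $T$,
$$D\{x\in A:x^R\text{ satisfies }T\}\ge D(A)/K^2\ge\tau_1.$$
By (1), $D(P\wedge T)\ge\delta^d\tau_1=3\tau$, so $T$ is useful.

Let $Y$ be $T$ without the variables of $R$. Then $D(A\wedge Y)\ge D(A)/K^2$, and we take $U$ as in (7). The estimate of $E_D[g_R\cdot U\cdot\ell]$ differs from $D(A\wedge U\wedge\ell)$ by at most
$$D(A_R^-)+\zeta\le D(A)/K^3+\zeta<\delta D(A\wedge U)/8.$$
Claim 5(2) gives $Y\subseteq S$. Since $|T\setminus Y|\le d$, the term $T$ is listed. □

For completeness we recall the parity lower bound (Kearns, 1993; Blum et al., 1994). A parity of $r=\lfloor\log_2k\rfloor+1$ variables is a read-$k$ DNF. Over the uniform distribution, answer each query as if the label were a fair coin. By Bessel's inequality, this answer is within tolerance $\gamma$ for all but $\gamma^{-2}$ of the parities. Also, any hypothesis has error below $1/4$ for at most four parities. A deterministic learner with $\epsilon\le1/4$ that makes $q$ queries therefore needs
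$$q\gamma^{-2}+4\ge\binom nr.$$
Hence the exponent in Theorem 14 is optimal up to a constant factor whenever $(\log n)^{\Omega(1)}\le k\le n^{O(1)}$ and $n^{-O(1)}\le\epsilon\le1/4$.
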